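# Lower Bounds on the Number of Local Minimizers and K-K-T Points of a Class of Bilinear Programming Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper counts the regular solutions that can attract the semismooth Newton method of He, Liu and Wang. The problems have a linear objective, two blocks of $n\le m$ variables and $p$ bilinear inequality constraints. Suppose that the bilinear parts of the constraints span a space of dimension at most $q$, where $1\le q\le n$, and let $\kappa=\lfloor (n+m+q)/2\rfloor$. For $p\ge2\kappa$, the largest number of local minimizers satisfying the linear independence constraint qualification and the strong second order sufficient condition is shown to be $(\Theta(p/\kappa))^\kappa$, with absolute constants. Without the restriction on the span, an explicit problem determines, within a factor of two, the largest number of regular K-K-T points with a given active set. For suitable $n$ and $m$, it has at least $3^p/\binom{p+2}{2}$ local minimizers of the above kind, while no problem has more than $9^p$.

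**MR Subject Classification:** 90C26, 90C30.

**Keywords:** bilinear programming, number of local minimizers, K-K-T points, semismooth Newton method, upper bound theorem.

## §1 Introduction

Freezing either block of variables turns a bilinear program into a linear program, which has at most one strict local minimizer. When both blocks vary there may be many, and their number limits what a convergence theorem for a local method can assert.

He, Liu and Wang [5] study the problem

$$\begin{array}{ll}\min & F(x,y)=c^Tx+d^Ty\\ \text{s.t.} & g_i(x,y)=\alpha_i+\beta_i^Tx+\gamma_i^Ty+x^TH_iy\le0,\quad i=1,\dots,p,\end{array}\tag{1}$$

where $x\in\Re^n$, $y\in\Re^m$ and $1\le n\le m$. They use the augmented Lagrangian to write the K-K-T condition as an equation $\Phi=0$, and solve it by a semismooth Newton method. Their Theorem 3.1 asserts superlinear convergence without restricting the starting point. Its proof infers from the linear independence constraint qualification that $\Phi$ has only one zero. That qualification only makes the multiplier unique, so the theorem must be read locally. This paper asks how large the gap between the local and global statements can be: how many points of one problem can satisfy all the hypotheses of [5], and how many regular points can attract the method?

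Two lines of earlier work bear on this question. The first concerns linear constraints. Vicente, Calamai and Júdice [13] obtain bilinear programs with exponentially many local minimizers from products of small problems. Amenta and Ziegler [1] construct polytopes in $\Re^N$ with $p$ facets whose planar shadows have order $p^{\lfloor N/2\rfloor}$ vertices. By the upper bound theorem [9], this order is a ceiling for the number of strict local minimizers of a quadratic function under linear constraints.

The second line concerns stationary points. Their complex number is computed by Nie and Ranestad [11] for dense polynomial programs, and by Lindberg, Monin and Rose [7] for sparse ones. Complex counts are known to be attained over the reals for totally mixed Nash equilibria [8] and for eigenvectors of symmetric tensors [6]. The three-player case of [8] is closest to (1). There, however, the three groups of equations are chosen independently. Here they are derivatives of one Lagrangian, the objective is linear, and the multipliers must be nonnegative.

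In this paper, two extremal constructions are given. The first treats many constraints. If the $H_i$ span a space of dimension at most $q$, with $1\le q\le n$, then for fixed dimensions the largest number of points satisfying the hypotheses of [5] has exact order $p^{\lfloor(n+m+q)/2\rfloor}$. In particular, the exact order is $p^{n+\lfloor m/2\rfloor}$ for separable problems (see [4]), in which only the products $x_iy_i$ occur. For $n=m$, the exponent is thus $\lfloor3n/2\rfloor$, against at most $n$ under linear constraints. The construction uses folding by reflections, an idea found in [2], and deformed products [1]. The additional step is a coupling with bilinear constraints that makes each product contribute as much as a free variable.

The second construction treats $p\le n+m$. It is an explicit problem with integer data of polynomial bit size. Its real stationary points attain the complex bound, at least half of them are K-K-T points, and all their Morse indices are determined. The proof uses dominant monomials in the manner of Viro's method (see [12]). The upper bounds used for comparison are applications of classical theorems, and the contribution lies in the constructions.

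Section 2 fixes the terminology and recalls the tools. Section 3 proves the bounds. Section 4 tabulates some values, and the last section lists the gaps that remain.

## §2 Preliminaries

This section defines the points to be counted, recalls three known results, and relates the counts to the method of [5].

Let $z=(x,y)$ and $L(z,\lambda)=F(z)+\sum_i\lambda_ig_i(z)$. The hypotheses of [5] at $(z,\lambda)$ are as follows.

(A) $\nabla_zL=0$, $g(z)\le0$, $\lambda\ge0$ and $\lambda^Tg(z)=0$; that is, $(z,\lambda)$ is a K-K-T point.

(B) The gradients of the active constraints are linearly independent.

(C) $\nabla^2_{zz}L$ is positive definite on $\{v:\nabla g_i(z)^Tv=0\text{ whenever }\lambda_i>0\}$.

Under these conditions, $z$ is a strict local minimizer and determines $\lambda$.

**Definition 2.1.** For $I\subseteq\{1,\dots,p\}$, a pair $(z,\lambda)$ is *$I$-stationary* if $\nabla_zL=0$, $g_i(z)=0$ for $i\in I$, and $\lambda_i=0$ for $i\notin I$. Let $J$ have the rows $\nabla g_i(z)^T$, $i\in I$. The pair is *regular* if

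$$K_I=\begin{pmatrix}\nabla^2_{zz}L&J^T\\J&0\end{pmatrix}$$

is nonsingular. The *index* of a real regular pair is the number of negative eigenvalues of the form $\nabla^2_{zz}L$ restricted to $\ker J$. A K-K-T point is *regular* if it is regular with $I$ equal to its active set.

**Lemma 2.1** (see [3]). *At a real pair, $K_I$ is nonsingular if and only if $J$ has full row rank and $\nabla^2_{zz}L$ is nondegenerate on $\ker J$. In this case the number of negative eigenvalues of $K_I$ is $|I|$ plus the index.*

Hence every point satisfying (A)-(C) is a regular K-K-T point. A regular K-K-T point with strict complementarity satisfies (A)-(C) exactly when its index is zero.

**Lemma 2.2** (multihomogeneous Bézout bound, see [10]). *Consider $n_1+n_2+n_3$ forms of multidegrees $(d_{i1},d_{i2},d_{i3})$ on $\mathbb{CP}^{n_1}\times\mathbb{CP}^{n_2}\times\mathbb{CP}^{n_3}$. The number of their isolated common zeros is at most*

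$$[X^{n_1}Y^{n_2}W^{n_3}]\prod_i(d_{i1}X+d_{i2}Y+d_{i3}W),$$

*where square brackets denote extraction of a coefficient.*

**Lemma 2.3** (a weak form of the upper bound theorem [9]). *A $\nu$-dimensional polytope with at most $f$ facets has at most $2\binom{f}{\lfloor\nu/2\rfloor}$ vertices.*

We also need the numbers

$$E(n,m,r)=[X^nY^mW^r]\,(Y+W)^n(X+W)^m(X+Y)^r.$$

MacMahon's formula for them (see [14]) is

$$\sum_{n,m,r\ge0}E(n,m,r)u^nv^mw^r=\frac1{1-uv-uw-vw-2uvw}.$$

Multiplying by $1-uv$ gives

$$D(n,m,r):=E(n,m,r)-E(n-1,m-1,r)=[u^nv^m]\left(\frac{u+v+2uv}{1-uv}\right)^r.\tag{2}$$

The last series has nonnegative coefficients. Evaluating it at $u=v=\frac12$ yields

$$D(n,m,r)\le2^{n+m+r}.\tag{3}$$

For $\rho>0$ and $Z=(z,\lambda)$, the residual in [5] is

$$\Phi(Z)=\begin{pmatrix}\nabla F+\sum_i[\lambda_i+\rho g_i(z)]_+\nabla g_i(z)\\ \lambda-[\lambda+\rho g(z)]_+\end{pmatrix}.$$

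Algorithm 3.1 of [5] solves $V\Delta Z=-\Phi(Z)$ with $V\in\partial\Phi(Z)$. It then backtracks from $\alpha=1$ until

$$\|\Phi(Z+\alpha\Delta Z)\|^2\le(1-2\zeta\alpha)\|\Phi(Z)\|^2,$$

where $0<\zeta<\frac12$. We consider the algorithm without its stopping tolerance.

**Lemma 2.4.** *Let $\bar Z$ be a regular K-K-T point with strict complementarity. For every $\rho>0$, the algorithm converges quadratically to $\bar Z$ from all sufficiently close starting points.*

**Proof.** Near $\bar Z$ the map $\Phi$ is polynomial. Its Jacobian at $\bar Z$ is the direct sum of an identity matrix, for the inactive constraints, and the nonsingular matrix

$$\begin{pmatrix}\nabla^2_{zz}L+\rho J^TJ&J^T\\-\rho J&0\end{pmatrix}=\begin{pmatrix}\mathrm{Id}&\rho J^T\\0&-\rho\,\mathrm{Id}\end{pmatrix}K_I.$$

Thus $\|Z+\Delta Z-\bar Z\|=O(\|Z-\bar Z\|^2)$ and $\|\Phi(Z+\Delta Z)\|=O(\|\Phi(Z)\|^2)$. The second estimate shows that the unit step is accepted near $\bar Z$, and the first gives the conclusion. □

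## §3 Extremal problems and the number of their solutions

This section first establishes two upper bounds, and then constructs problems that meet them for many and for few constraints.

**Proposition 3.1.** *If $|I|=r$, then problem (1) has at most $D(n,m,r)$ regular $I$-stationary points, real or complex.*

**Proof.** If $r=0$, then $K_I=0$ and there are none. Let $r\ge1$. Any finite set of regular points persists under a small change of the data, so we may assume $c\ne0$ and $d\neq0$. After linear changes of $x$ and $y$, we have $F=x_1+y_1$.

Put $G=\sum_{i\in I}\lambda_ig_i$ and consider the $n+m+r-1$ equations

$$g_i=0\ (i\in I),\qquad G_{x_j}=0\ (j\ge2),\qquad G_{y_j}=0\ (j\ge2),\qquad G_{x_1}=G_{y_1}.$$

Homogenize them on $\mathbb{CP}^n\times\mathbb{CP}^m\times\mathbb{CP}^{r-1}$ with multidegrees $(1,1,0)$, $(0,1,1)$, $(1,0,1)$ and $(1,1,1)$, respectively. On the open set where $x,y$ are finite and $G_{x_1}\ne0$, scale $\lambda$ so that $G_{x_1}=-1$. This identifies the solutions in that set homeomorphically with the $I$-stationary points. Regular points therefore give distinct isolated solutions. By Lemma 2.2, their number is at most

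$$[X^nY^mW^{r-1}]\,(X+Y)^r(Y+W)^{n-1}(X+W)^{m-1}(X+Y+W).$$

Since $W(X+Y+W)=(X+W)(Y+W)-XY$, this coefficient equals $E(n,m,r)-E(n-1,m-1,r)$. □

**Proposition 3.2.** *Suppose that the $H_i$ span a space of dimension at most $q$, and let $\nu=n+m+q$. Then the number of regular K-K-T points of (1) is at most*

$$4^{n+m}\,2^{\nu+1}\binom{p+\nu+1}{\lfloor\nu/2\rfloor}.$$

**Proof.** There are matrices $B_1,\dots,B_q$ and affine functions $A_i$ on $\Re^\nu$ such that

$$g_i(z)=A_i(z,x^TB_1y,\dots,x^TB_qy).$$

Let $I$ be the active set of a regular K-K-T point. Then $I$ is the active set of some point $w_I$ of the polyhedron $\{A_i\le0,\ i=1,\dots,p\}$. By the chain rule, the vectors $\nabla A_i$, $i\in I$, are independent.

Add $\nu+1$ inequalities defining a simplex with all the $w_I$ in its interior. Perturb the constant terms slightly, so that no $\nu+1$ of the affine functions have a common zero. By independence, each $I$ remains the active set of a point near $w_I$, and the resulting polytope has nonempty interior. Every active set is contained in that of a vertex, which has $\nu$ elements. By Lemma 2.3, there are at most $2^{\nu+1}\binom{p+\nu+1}{\lfloor\nu/2\rfloor}$ sets $I$.

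Finally, $|I|\le n+m$. By Proposition 3.1 and (3), each $I$ accounts for at most $4^{n+m}$ points. □

The lifted feasible set in this proof has codimension at least $q$. The next theorem shows that, for $1\le q\le n$, the exponent is nevertheless attained, even by local minimizers.

**Theorem 3.1.** *Let $1\le q\le n\le m$, $\kappa=\lfloor(n+m+q)/2\rfloor$ and $p\ge2\kappa$.*

*(i) If the $H_i$ span a space of dimension at most $q$, then (1) has at most $(2100\,p/\kappa)^\kappa$ regular K-K-T points.*

*(ii) There is a problem (1), whose only products are $x_1y_1,\dots,x_qy_q$, with at least*

$$(\lfloor p/\kappa\rfloor-1)^\kappa\ge\left(\frac p{3\kappa}\right)^\kappa$$

*points satisfying (A)-(C) and strict complementarity.*

**Proof.** In Proposition 3.2 we have $n+m\le2\kappa$, $\nu\le2\kappa+1$ and $p+\nu+1\le3p$. The bound there is therefore at most $2^{6\kappa+2}(3ep/\kappa)^\kappa\le(768ep/\kappa)^\kappa$. This proves (i). We prove (ii) in three steps.

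*Step 1. An auxiliary problem with squares.* Put

$$R=\lfloor p/\kappa\rfloor-1,\qquad k=\kappa-q,\qquad M_j=2R^j.$$

The variables are $t_1,\dots,t_q$, the pairs $(a_j,w_j)$ for $j=1,\dots,k$, and one more variable $s$ if $n+m-q$ is odd. Otherwise all terms and constraints involving $s$ are omitted. There are $n+m$ variables in either case.

Set $a_0=w_0=1$ and $e_j=w_j-a_j^2$, and let $\bar b\in\{0,1\}$ be the parity of an integer $b$. We minimize $t_1+\dots+t_q-a_k+s$, dropping the constant $a_0$ if $k=0$, subject to $s\ge0$ and

$$\begin{aligned}
f_{j,b}&:=e_j-e_{j-1}+(a_j-bM_{j-1})^2-(a_{j-1}-\bar bM_{j-1})^2\ge0,&&1\le j\le k,\ 0\le b\le R,\\
\psi_{1,b}&:=(t_1-2bM_k)^2-w_k\ge0,&&1\le b\le R,\\
\psi_{i,b}&:=(t_i-4b)^2-1\ge0,&&2\le i\le q,\ 1\le b\le R.
\end{aligned}$$

The squares of $a_j$ and $a_{j-1}$ cancel in $f_{j,b}$, so the only nonlinear terms are $t_1^2,\dots,t_q^2$. There are at most $k(R+1)+qR+1\le\kappa(R+1)\le p$ constraints. We add copies of $1\ge0$ to reach $p$.

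*Step 2. The minimizers.* Choose an odd integer $a_k\in(0,M_k)$ and $b_1,\dots,b_q\in\{1,\dots,R\}$. There are $R^{k+q}=R^\kappa$ choices. Define

$$a_{j-1}=\operatorname{dist}(a_j,2M_{j-1}\mathbb Z),\qquad w_j=a_j^2\qquad(j=k,\dots,1),$$

$$t_1=2b_1M_k+a_k,\qquad t_i=4b_i+1\ (i\ge2),\qquad s=0.$$

Each $a_j$ is odd and lies in $(0,M_j)$, which agrees with $a_0=1$. Different choices give different points. Among the $\psi_{i,b}$, exactly those with $b=b_i$ vanish, and the others are positive.

Fix $j$ and write $M=M_{j-1}$. The distances from $a_j$ to the even and odd multiples of $M$ are $a_{j-1}$ and $M-a_{j-1}$, respectively. Hence $f_{j,b}\ge0$, with equality exactly when $bM$ is one of the two consecutive multiples enclosing $a_j$. Both values of $b$ lie in $\{0,\dots,R\}$. Call the even one $b'$ and the odd one $b''$, and let $\sigma=b''-b'=\pm1$. Then

$$a_j-b'M=\sigma a_{j-1},\qquad a_j-b''M=\sigma(a_{j-1}-M),$$

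and consequently

$$\begin{aligned}
\nabla f_{j,b'}&=\nabla(e_j-e_{j-1})+2a_{j-1}(\sigma\nabla a_j-\nabla a_{j-1}),\\
\nabla f_{j,b''}&=\nabla(e_j-e_{j-1})+2(a_{j-1}-M)(\sigma\nabla a_j-\nabla a_{j-1}).
\end{aligned}\tag{4}$$

With the positive weights $1-a_{j-1}/M$ and $a_{j-1}/M$, these vectors sum to $\nabla(e_j-e_{j-1})$. Summing over $j$ expresses $\nabla e_k$ as a combination of the $2k$ active gradients $\nabla f_{j,b}$ with all coefficients positive. Moreover,

$$\nabla(t_1-a_k)=\frac{\nabla\psi_{1,b_1}+\nabla e_k}{2a_k},\qquad \nabla t_i=\frac12\nabla\psi_{i,b_i}\quad(i\ge2).\tag{5}$$

Thus the K-K-T condition holds with positive multipliers for all $n+m$ active constraints. By (4) and induction on $j$, the span of the active gradients contains every $\nabla a_j$ and $\nabla e_j$, hence every $\nabla w_j$. It contains every $\nabla t_i$ by (5), and it contains $\nabla s$. The active gradients therefore form a basis.

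*Step 3. Passing to bilinear form.* Let $v$ be the vector of the $n+m-q\ge q$ variables other than the $t_i$. In the expanded constraints, replace $t_i^2$ by $t_i^2-\delta^2v_i^2$. By the implicit function theorem, all $R^\kappa$ points persist for small $\delta>0$, with the same active sets, independent active gradients and positive multipliers.

Put $x_i=t_i+\delta v_i$ and $y_i=t_i-\delta v_i$ for $i\le q$. Use the other $(n-q)+(m-q)$ entries of $v$ as the remaining coordinates of $x$ and $y$. This linear change is invertible, and $t_i^2-\delta^2v_i^2=x_iy_i$. After negating the constraints, we obtain a problem (1). At the $R^\kappa$ points, (A) and (B) hold, and the subspace in (C) is $\{0\}$. □

We now turn to few constraints. Let $N=n+m+p$, $\omega=9N^8$ and $x_0=y_0=1$, and define

$$h_k(x,y)=\sum_{i=0}^n\sum_{j=0}^m(-\omega)^{\binom{i+j+k}2}x_iy_j,\qquad k=1,\dots,p.$$

Consider the following instance of (1), whose data are integers with $O(N^2\log N)$ bits:

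$$\min\ x_1+y_1\quad\text{s.t.}\quad h_1-\sum_{k=2}^ph_k\le0,\qquad h_k\le0\quad(k=2,\dots,p).\tag{6}$$

Put $\mu_0=1$, $\mu_1=\lambda_1$ and $\mu_k=\lambda_k-\lambda_1$ for $k\ge2$. The Lagrangian of (6) becomes

$$L=\sum_{Q\in\mathcal A}T_Q,\qquad T_{(i,j,k)}=(-\omega)^{\binom{i+j+k}2}x_iy_j\mu_k.$$

Here $\mathcal A$ consists of $(1,0,0)$, $(0,1,0)$ and all triples with $0\le i\le n$, $0\le j\le m$, $1\le k\le p$.

Denote the $N$ ratios $x_i/x_{i-1}$, $y_j/y_{j-1}$, $\mu_k/\mu_{k-1}$ by $\xi_U$, $U\in\mathcal U$. We identify a triple $Q=(i,j,k)$ with the subset of $\mathcal U$ formed by the first $i$, $j$ and $k$ ratios of the three kinds. Then

$$T_Q=(-\omega)^{\binom{|Q|}2}\prod_{U\in Q}\xi_U.$$

A *signed path* is a lattice path from $(0,0,0)$ to $(n,m,p)$ with *short* steps $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ and *long* steps $(1,1,1)$. Its first step must not be $(1,1,0)$, and each long step carries a sign. Such a path consists of $p$ steps that raise the third coordinate, each followed by any number of steps $(1,1,0)$. By (2), there are $D(n,m,p)$ signed paths. For $p\ge1$, this number is positive exactly when $m-n\le p\le n+m$.

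The steps of a path partition $\mathcal U$. If $U$ belongs to the step from the vertex $P$ to the vertex $P'$, put $\tau_U=(|P|+|P'|)/2$. For any subset $Q\subseteq\mathcal U$, put

$$\varphi(Q)=\binom{|Q|}2-\sum_{U\in Q}\tau_U.$$

**Proposition 3.3.** *Let $U$ belong to the step from $P$ to $P'$. Then $P'$ and $P\cup\{U\}$ lie in $\mathcal A$, and*

$$\varphi(P')=\varphi(P\cup\{U\})=-|P'|/2.$$

*Every other set $Q$ containing $U$ satisfies $\varphi(Q)\le-(|P'|+1)/2$.*

**Proof.** Every vertex after the origin has positive third coordinate, and the three unit vectors lie in $\mathcal A$. This gives the first assertion.

Write $s=|P|$ and $s'=|P'|$. The $\tau$-values of this step sum to $(s'^2-s^2)/2$, and the $\tau$-values increase strictly from one step to the next. So for $s\le a\le s'$, the least sum of $\tau$-values over sets of size $a$ is

$$\frac{s^2}2+\frac{(a-s)(s+s')}2=\frac{a^2}2+\frac{(a-s)(s'-a)}2.\tag{7}$$

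Each vertex is the only minimizer of its size. Applying this to every step shows that $\varphi(Q)\le-|Q|/2$ for all $Q$, with equality exactly at the vertices.

Let $U\in Q$. Since $2\varphi$ is integer valued, it suffices to prove $\varphi(Q)\le-s'/2$ and to identify the cases of equality.

*Case 1.* If $|Q|\ge s'$, the inequality follows at once, with equality exactly when $Q=P'$.

*Case 2.* If $|Q|\le s+1$, then

$$\varphi(Q)=\varphi(Q\setminus\{U\})+|Q|-1-\tau_U\le\frac{|Q|-1}2-\tau_U\le-\frac{s'}2,$$

with equality exactly when $Q\setminus\{U\}=P$.

*Case 3.* Otherwise $s'=s+3$ and $|Q|=s+2$. Then (7) gives $\varphi(Q)\le-(s+2)/2-1<-s'/2$. □

**Theorem 3.2.** *Let $1\le n\le m$, $p\ge1$ and $I=\{1,\dots,p\}$.*

*(i) Problem (6) has exactly $D(n,m,p)$ regular $I$-stationary points, and all of them are real. The number with index $\iota$ is*

$$[t^\iota u^nv^m]\left(\frac{u+v+(1+t)uv}{1-tuv}\right)^p.$$

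*(ii) Exactly $D(n,m,p)-E(n-1,m-1,p-1)\ge\frac12D(n,m,p)$ of them are K-K-T points, and these have strictly positive multipliers.*

*(iii) If $m\le p\le n+m$, the number of them satisfying (A)-(C) is*

$$\frac{p!}{(p-n)!\,(p-m)!\,(n+m-p)!}.$$

**Proof.** Fix a signed path. For $U$ in a short step starting at $P$, let $\sigma_U=(-1)^{|P|}$. For $U$ in a long step, let $\sigma_U$ be the sign of that step. The formula

$$\xi_U=\sigma_U\,\omega^{-\tau_U}e^{\theta_U}$$

defines smooth coordinates $\theta\in\Re^N$ on an open orthant of the $(x,y,\mu)$-space. We work on the cube $\|\theta\|_\infty\le1/N$, where $|T_Q|$ is within a factor $e$ of $\omega^{\varphi(Q)}$. Since $|\mathcal A|\le(n+1)(m+1)(p+1)\le(2N/3)^3$, we have

$$\varepsilon:=e|\mathcal A|\,\omega^{-1/2}\le\frac1{3N}.$$

*Step 1. Existence.* Let $U$ belong to the step from $P$ to $P'$, and let $s=|P|$. The ratio $T_{P'}/T_{P\cup\{U\}}$ is negative. Indeed, its sign is $(-1)^{s+1}(-1)^s$ for a short step, and $(-1)^{2s+3}\sigma_U^2$ for a long step. Proposition 3.3 now gives

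$$\frac{\partial L}{\partial\theta_U}=\sum_{Q\in\mathcal A,\ Q\ni U}T_Q=T_{P\cup\{U\}}\left(1-e^{(B\theta)_U}+r_U(\theta)\right).$$

Here $B$ is block diagonal, with one block of order 2 or 3 for each step. Each block has zeros on the diagonal and ones elsewhere. The function $r_U$ is the sum of the remaining ratios $T_Q/T_{P\cup\{U\}}$. In each ratio, every $e^{\theta_V}$ has exponent $0$ or $\pm1$, so $|r_U|\le\varepsilon$ on the cube.

We have $\|B^{-1}\|_\infty\le\frac32$ and $|\log(1+r_U)|\le2\varepsilon$. Hence the continuous map

$$\theta\mapsto B^{-1}\big(\log(1+r_U(\theta))\big)_{U\in\mathcal U}$$

sends the cube into itself. By Brouwer's theorem it has a fixed point, which is an $I$-stationary point.

This point determines the signs $\sigma_U$. It also determines the numbers $\tau_U\in\frac12\mathbb Z$, because $|\theta_U|/\log\omega<\frac14$. It therefore determines the signed path, and we obtain $D(n,m,p)$ distinct points.

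*Step 2. Regularity and index.* Let $s'_U$ be the size of the end vertex of the step containing $U$. At the stationary point, $K_I$ is congruent to the matrix $S$ with entries

$$S_{UV}=\omega^{(s'_U+s'_V)/4}\frac{\partial^2L}{\partial\theta_U\partial\theta_V}=\omega^{(s'_U+s'_V)/4}\sum_{Q\in\mathcal A,\ Q\ni U,V}T_Q.$$

Its diagonal vanishes by stationarity. The other entries are estimated by Proposition 3.3.

If $U\ne V$ lie in one step ending at $P'$, then $S_{UV}$ differs by at most $\varepsilon$ from $b_{P'}:=\omega^{|P'|/2}T_{P'}$, and $|b_{P'}|\ge1/e$. If $V$ lies in a later step than $U$, then $s'_V\ge s'_U+2$ and $|T_Q|\le e\,\omega^{-s'_V/2}$ for all $Q\ni V$. Hence $|S_{UV}|\le\varepsilon$.

Let $S_0$ be obtained from $B$ by multiplying each block by its $b_{P'}$. A block of $S_0$ has eigenvalues $b_{P'},-b_{P'}$ for a short step, and $2b_{P'},-b_{P'},-b_{P'}$ for a long step. Since $\|S-S_0\|_2\le N\varepsilon<1/e$, the matrix $S$ is nonsingular and has the inertia of $S_0$. Exactly $p$ steps raise the third coordinate, so Lemma 2.1 gives

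$$\text{index}=\#\{\text{steps }(1,1,0)\}+\#\{\text{long steps with }T_{P'}>0\}.\tag{8}$$

Reversing the sign of a long step reverses the sign of its $T_{P'}$ and leaves those of the earlier steps unchanged. Thus, for each underlying path, every sign pattern of the $T_{P'}$ at the long steps occurs exactly once. This gives the generating function in (i). By Proposition 3.1, there are no other regular $I$-stationary points.

*Step 3. The multipliers.* All $|\xi_U|$ are less than 1, so $|\mu_k|<|\mu_1|$ for $k\ge2$. Every $\lambda_k$ therefore has the sign of $\mu_1$. If the first step is short, then $\mu_1>0$. If it is long with sign $\sigma$, then $\mu_1$ has sign $\sigma$ and $T_{(1,1,1)}$ has sign $-\sigma$.

The K-K-T condition thus fails exactly for the paths that begin with a negative long step. There are $E(n-1,m-1,p-1)$ of these by MacMahon's formula, and equally many begin with a positive long step. This proves (ii).

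By (8), each of the excluded paths has positive index. So every point of index zero satisfies (A)-(C). Their number is $[u^nv^m](u+v+uv)^p$, which proves (iii). □

Inactive constraints can be appended to (6). Hence Proposition 3.1 and Theorem 3.2 show that the largest number of regular K-K-T points with a given active set of size $r$ lies between $\frac12D(n,m,r)$ and $D(n,m,r)$. The next two corollaries count over all active sets.

**Corollary 3.1.** *Let $1\le p\le m$. The largest total number of regular K-K-T points of (1) lies between*

$$\frac12D(n,m,p)\qquad\text{and}\qquad\left(1+\frac{p-1}{2(m-p+1)}\right)^pD(n,m,p).$$

*If $p^2\le m$, the upper bound is at most $2D(n,m,p)$.*

**Proof.** The lower bound is Theorem 3.2(ii). Let $2\le r\le p$. A signed path to $(n,m,r-1)$ has at least $m-p+1$ steps $(1,1,0)$. Replacing one of them by a long step of either sign gives a signed path to $(n,m,r)$, and each such path arises at most $r-1$ times. Hence

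$$D(n,m,r-1)\le\chi D(n,m,r),\qquad\chi=\frac{p-1}{2(m-p+1)}.$$

Since $D(n,m,0)=0$, it follows that $\sum_r\binom prD(n,m,r)\le(1+\chi)^pD(n,m,p)$. If $p^2\le m$, then $p\chi\le\frac12$ and $(1+\chi)^p<2$. □

**Corollary 3.2.** *Over all dimensions $n$ and $m$, the largest number of points satisfying (A)-(C) in a problem (1) with $p\ge1$ constraints lies between $3^p/\binom{p+2}2$ and $9^p$.*

**Proof.** The $\binom{p+2}2$ trinomial coefficients of order $p$ sum to $3^p$. Take a largest one, with parts $p_1\le p_2\le p_3$. Theorem 3.2(iii) with $n=p_1+p_3$ and $m=p_2+p_3$ gives the lower bound.

The form $\nabla^2_{zz}L$ vanishes on the $m$-dimensional space of directions $(0,v)$. Condition (C) therefore requires $r\ge m$ active constraints, and then (3) gives $D(n,m,r)\le8^r$. Summing over active sets gives $\sum_r\binom pr8^r=9^p$. □

By Lemma 2.4, all the K-K-T points constructed in Theorems 3.1 and 3.2 attract the method of [5] quadratically for every $\rho>0$, including those of positive index. They also persist under small perturbations of the data, so a genericity assumption does not remove them.

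## §4 Numerical examples

Table 4.1 lists the numbers of regular points of problem (6) at which all constraints are active. ST, KKT and MIN denote the numbers of stationary points, K-K-T points and points satisfying (A)-(C), respectively. The entries are evaluated from Theorem 3.2, and no solver was run.

Table 4.1. Solutions of problem (6)

| $(n,m,p)$ | ST | KKT | MIN |
|---|---|---|---|
| (1,1,1) | 2 | 1 | 1 |
| (2,2,2) | 8 | 6 | 1 |
| (2,2,3) | 12 | 10 | 6 |
| (3,3,3) | 44 | 34 | 1 |
| (4,4,6) | 480 | 420 | 90 |
| (6,6,9) | 24780 | 21910 | 1680 |
| (10,10,2) | 56 | 38 | 0 |

**Remark.** In the last row, 38 points attract the method and none of them is a local minimizer. As the proof of Corollary 3.2 shows, (C) cannot hold when $p<\max\{n,m\}$. Every problem size reported in Table 4.1 of [5] lies in this range.

## §5 Conclusions

The convergence theorem of [5] cannot be made global under its hypotheses, and this paper measures the obstruction. When the bilinear parts span a space of dimension at most $q$, with $1\le q\le n$ and $p\ge2\kappa$, the largest number of points satisfying those hypotheses is $(\Theta(p/\kappa))^\kappa$, where $\kappa=\lfloor(n+m+q)/2\rfloor$. For unrestricted data, the largest number of regular K-K-T points is determined within a factor of two for each active set, and within a factor of four in total when $p^2\le m$.

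Two gaps remain. For unrestricted $H_i$ and fixed dimensions, Theorem 3.1 and Proposition 3.1 only place the exponent of $p$ between $n+\lfloor m/2\rfloor$ and $n+m$. For unrestricted dimensions, the growth base in Corollary 3.2 is only located between 3 and 9.
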